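# Sharp Rates for Estimating the Wasserstein-1 Distance Between Separated Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Wasserstein-1 distance is widely used in machine learning because it remains informative for distributions with disjoint supports. In that situation, the best known error bound for its plug-in estimate in dimension $d$ is $n^{-2/d}$, with no matching lower bound. We show that the true rate is $n^{-2/(d-1)}$ for $d\ge 6$, determine its sharp dependence on the gap between the supports, and prove that no estimator gains more than a logarithmic factor. The same method shows that for a smooth cost whose mixed Hessian has constant rank, this rank takes the place of the dimension.

## 1 Introduction

Many learning procedures compare two distributions $P$ and $Q$ through samples. If the supports are disjoint, total variation and the Jensen–Shannon divergence take their maximal values and say nothing about how far apart the distributions are. This was the motivation for Wasserstein GANs (Arjovsky et al., 2017). For a cost $c$, write
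$$T_c(P,Q)=\min_{\pi}\int c(x,y)\,d\pi(x,y),$$
where $\pi$ ranges over the couplings of $P$ and $Q$. When $c$ is a metric $\rho$, this is the Wasserstein-1 distance $W_1$. Its standard estimate is $W_1(P_n,Q_n)$, where $P_n$ and $Q_n$ are the empirical measures of independent samples of size $n$.

In dimension $d\ge3$, the worst-case error of this estimate is of order $n^{-1/d}$, and it is attained at $P=Q$. Manole and Niles-Weed (2024) showed that twice differentiable costs enjoy the faster rate $n^{-2/d}$ for $d\geq5$. The Euclidean distance is smooth off the diagonal, so their upper bound covers $W_1$ between disjoint supports. Their matching lower bound needs the cost to be curved in every direction, whereas a norm is linear along rays. This leaves open the rate for $W_1$ in the setting that motivates its use. We determine that rate.

**Theorem 1** (Informal version of Theorem 9 and Corollary 10). *Let $d\ge6$. Over distributions on the Euclidean cube $[0,1]^d$ whose supports are at least $\delta$ apart,*
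$$\sup_{P,Q}\ \mathbb E\,|W_1(P_n,Q_n)-W_1(P,Q)|\ \asymp\ \min\Big\{n^{-\frac1d},\ \delta^{-\frac{d+1}{d-1}}\,n^{-\frac{2}{d-1}}\Big\}.$$
*No estimator improves on this by more than a power of $\log n$. For every fixed pair with bounded densities and disjoint supports, the error is of exact order $n^{-2/(d-1)}$.*

The reason is geometric. An optimal coupling moves mass along segments, and we may regard the two samples as endpoints of two independent samples of segments. The bias of the estimate is at most the cost of matching these segments to one another, where two segments pay for exchanging their destinations. Segments that pass within $h$ of each other away from their ends can make this exchange at cost $O(h^2/\delta)$, even if their endpoints are far apart. It is therefore enough to record where each segment crosses a fixed system of hypersurfaces. What remains is a two-sample matching problem with quadratic cost on a set of dimension $d-1$.

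Two logarithmic gaps remain. One is in the critical dimension $d=5$. The other separates the plug-in rate from our lower bound for arbitrary estimators.

We prove the following.

- Theorem 9 gives the sharp rate jointly in $n$ and $\delta$. It covers every $\ell_q$ ground metric and the geodesic distance on every closed connected Riemannian manifold, and it assumes no regularity of $P$ or $Q$.
- Theorem 11 replaces the gap by a margin condition and gives sharp rates that interpolate between $n^{-1/d}$ and $n^{-2/(d-1)}$.

The method has two further consequences.

- Theorem 12 shows that the sharp rate for a smooth cost whose mixed Hessian has constant rank $r\geq5$ is $n^{-2/r}$.
- Theorem 13 extends the $\sqrt n$ limit law for $W_1$ between disjoint supports to $d=4$, and shows that it fails in every higher dimension.

**Notation.** Throughout, $d\ge3$ and $k=d-1$. We write $|\cdot|$ for the Euclidean norm and $Pf=\int f\,dP$. The covering number $N(S,h)$ is the least number of sets of diameter at most $h$ that cover $S$. Constants in $\lesssim$ and $\asymp$ depend only on the underlying metric space unless stated otherwise. The error and bias of the plug-in estimate are
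$$\mathcal E_n=\mathbb E\,|T_c(P_n,Q_n)-T_c(P,Q)|,\qquad \mathcal B_n=\mathbb E\,T_c(P_n,Q_n)-T_c(P,Q).$$
For $m\ge1$, let
$$\Psi_{k,\alpha}(m)=\begin{cases}m^{-1/2}&k<2\alpha,\\ m^{-1/2}\log(em)&k=2\alpha,\\ m^{-\alpha/k}&k>2\alpha.\end{cases}$$

### 1.1 Related Work

**Estimating Transport Costs.** Bounds on empirical Wasserstein distances by covering numbers go back to Dudley (1969); see also Weed and Bach (2019). Without separation, Liang (2019) and Niles-Weed and Rigollet (2022) showed that $n^{-1/d}$ is minimax up to logarithms. Chizat et al. (2020) obtained $n^{-2/d}$ for the quadratic cost, and Manole and Niles-Weed (2024) treated general smooth costs.

The latter paper is the closest to ours. For the Euclidean metric and a fixed gap, a lower bound with exponent $2/(d-1)$ can be obtained from its results by placing the measures on parallel hyperplanes. Our main finding is that full-dimensional measures are no harder. Hundrieser, Staudt and Munk (2024) showed that the rate adapts to the lower-dimensional of the two supports. That gives no gain when both have dimension $d$.

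**Geometry of Optimal Couplings.** The decomposition of $W_1$ transport into rays, parametrized by transversal hypersurfaces, is classical in the existence theory for Monge's problem (Evans and Gangbo, 1999; Caffarelli et al., 2002). The cross-difference and the two-form used in Section 4 appear in Kim and McCann (2010). McCann et al. (2012) combined the cross-difference with Minty's change of variables to prove rectifiability of optimal couplings for nondegenerate costs. Lemma 17 applies that change of variables after removing the degenerate directions.

**Limit Laws.** Del Barrio and Loubes (2019) proved a central limit theorem for the quadratic cost in every dimension, centred at the mean of the estimate. Hundrieser, Klatt, Munk and Staudt (2024) obtained limit laws centred at the true value. Their results cover disjoint supports for $d\le3$, and we follow their delta-method argument. Our entropy bound restricts a class of regular functions to a low-dimensional set, as in Block et al. (2022). It also uses the fact that conjugation does not increase uniform distances, as in Hundrieser, Staudt and Munk (2024). The low-dimensional set here lies between the supports and need carry no mass.

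## 2 Preliminaries

### 2.1 Geometry

The metric space $(M,\rho)$ is one of the following, each with an exponent $\alpha\in[1,2]$.

- The cube $[0,1]^d$ with the $\ell_q$ metric. Here $\alpha=\min(q,2)$ for $1\le q<\infty$, and $\alpha=1$ for $q=\infty$. A *segment* is a straight segment.
- A smooth, compact, connected $d$-dimensional Riemannian manifold without boundary, with its geodesic distance. Here $\alpha=2$, and a *segment* is a minimizing geodesic.

For $t>0$, put $\omega_t(h)=\min\{h,\ t^{1-\alpha}h^\alpha\}$. We need three standard properties of $M$, which are verified in Appendix A.

**Proposition 2.** *There are constants $\delta_0,\kappa\in(0,1]$ and $L\ge8\delta_0$, depending only on $M$, such that the following hold.*

*(a) $N(M,h)\lesssim h^{-d}$ for $h\le\operatorname{diam}M$. Every metric sphere $S$ of radius $t\le\delta_0$ satisfies $N(S,h)\lesssim(t/h)^{k}$ for $h\le t$.*

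*(b) Let $p'$ lie on a segment from $x'$ to $y'$, at distance at least $t\in(0,\delta_0]$ from both ends. Then, for all $p\in M$,*
$$\rho(x',p)+\rho(p,y')-\rho(x',y')\lesssim\omega_t(\rho(p,p')).$$

*(c) There is a Lipschitz map $\Phi:[0,L]\times[0,L]^{k}\to M$ such that each curve $t\mapsto\Phi(t,w)$ is a unit-speed segment and*
$$\rho(\Phi(t,w),\Phi(t',w'))^\alpha\ge|t-t'|^\alpha+\kappa|w-w'|^\alpha.$$

The *cross-difference* of two pairs $z=(x,y)$ and $z'=(x',y')$ is the price of exchanging their destinations:
$$\Delta(z,z')=c(x,y')+c(x',y)-c(x,y)-c(x',y').$$
For a metric cost, it is controlled by a single point of each segment.

**Lemma 3.** *Let $c=\rho$. Let $p$ lie on a segment from $x$ to $y$, and let $p'$ and $t$ be as in Proposition 2(b). Then $\Delta(z,z')\lesssim\omega_t(\rho(p,p'))$.*

*Proof.* Route both exchanged journeys through $p$. Since $\rho(x,p)+\rho(p,y)=\rho(x,y)$,
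$$\rho(x,y')+\rho(x',y)\le\rho(x,y)+\rho(x',p)+\rho(p,y').$$
Now apply Proposition 2(b). ∎

### 2.2 Optimal Couplings and their Complexity

Let $c$ be continuous on a product of compact metric spaces. Kantorovich duality gives continuous functions $\varphi,\psi$, of oscillation at most $2\|c\|_\infty$, whose *slack*
$$s(x,y)=c(x,y)-\varphi(x)-\psi(y)$$
is nonnegative and vanishes on the support of every optimal coupling of $P$ and $Q$. For $c=\rho$, one may take $\psi=-\varphi=f$ with $f$ a 1-Lipschitz function. It follows that
$$T_c(P_n,Q_n)-T_c(P,Q)=(P_n-P)\varphi+(Q_n-Q)\psi+T_s(P_n,Q_n).\tag{1}$$
In particular, $\mathcal B_n=\mathbb E\,T_s(P_n,Q_n)\geq0$.

For a distribution $\pi$ on pairs, let $Z_1,\dots,Z_n,Z'_1,\dots,Z_n'$ be independent draws from $\pi$. We measure the complexity of $\pi$ by
$$D_n(\pi)=\mathbb E\min_{\sigma}\frac1n\sum_{i=1}^n\Delta(Z_i,Z'_{\sigma(i)}),$$
where $\sigma$ ranges over permutations.

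**Lemma 4.** *For every optimal coupling $\pi$ of $P$ and $Q$,*
$$\mathcal B_n\le\mathcal E_n\le D_n(\pi)+2\|c\|_\infty n^{-1/2}.$$

*Proof.* Realize $P_n$ by the first coordinates of the $Z_i$, and $Q_n$ by the second coordinates of the $Z_i'$. For $z,z'$ in the support of $\pi$,
$$s(x,y')\le s(x,y')+s(x',y)=\Delta(z,z').$$
Hence $\mathbb E\,T_s(P_n,Q_n)\le D_n(\pi)$. The linear part of (1) is centred and has variance at most $2\|c\|_\infty^2/n$. ∎

We bound $D_n$ with the usual multiscale matching estimate (Dudley, 1969; Weed and Bach, 2019). Appendix A proves the form that we need.

**Lemma 5.** *Let $(S,\rho)$ be a compact metric space of diameter at most $h_0$, let $h_j=2^{-j}h_0$, and let $\omega\geq0$ be nondecreasing. If $p_1,\dots,p_n,p_1',\dots,p_n'$ are i.i.d. in $S$, then for every $J\ge0$,*
$$\mathbb E\min_\sigma\frac1n\sum_{i}\omega(\rho(p_i,p'_{\sigma(i)}))\le\omega(h_J)+\sum_{j=1}^J\omega(8h_j)\sqrt{\frac{N(S,h_j)}{n}}.$$

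## 3 Distance Estimation

In this section $c=\rho$. The upper bounds hold under a condition weaker than a gap between the supports.

**Definition 6.** A pair $(P,Q)$ is *$\delta$-separated* if some optimal coupling satisfies $\rho(x,y)\ge\delta$ almost surely.

Pairs whose supports are at least $\delta$ apart are $\delta$-separated. In the normed case, so are a distribution and its translate by a vector of length at least $\delta$, however much the two overlap. Define
$$R(n,\delta)=\begin{cases}n^{-1/d}&n\delta^d\le1,\\ \delta\,\Psi_{k,\alpha}(n\delta^d)&n\delta^d>1.\end{cases}$$

**Proposition 7.** *Let $0\le\delta\le\delta_0$, and let $\pi$ be any distribution on $\{(x,y):\rho(x,y)\ge\delta\}$. Then $D_n(\pi)\lesssim R(n,\delta)$.*

The proof, in Appendix B, applies Lemma 5 to the points at which the segments cross a union of small spheres. The same appendix proves a lower bound for individual pairs.

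**Proposition 8.** *Let $M$ be the Euclidean cube. Suppose that $(P,Q)$ is $\delta$-separated for some $\delta>0$, that $P$ has a density, and that $Q$ has a bounded density. Then $\mathcal B_n\gtrsim n^{-2/k}$, with a constant depending on $P$ and $Q$.*

We can now state the main result.

**Theorem 9.** *Let $0<\delta\le\delta_0$ and $n\ge1$.*

*(a) Every $\delta$-separated pair satisfies $\mathcal E_n\lesssim R(n,\delta)$.*

*(b) Some pair with supports at least $\delta$ apart satisfies $\mathcal E_n\gtrsim R(n,\delta)$, with the logarithm in $R$ omitted when $k=2\alpha$.*

*(c) If $n\ge n_0(M)$ and $n\delta^d\ge1$, then every estimator $\widehat W$ based on the two samples satisfies*
$$\sup_{P,Q}\ \mathbb E\,|\widehat W-W_1(P,Q)|\gtrsim n^{-1/2}+\delta\,(n\delta^d\log n)^{-\alpha/k},$$
*where the supremum is over pairs with supports at least $\delta$ apart.*

The proof is in Appendix C. For $\delta<n^{-1/d}$, part (c) can be applied with gap $n^{-1/d}$, since the class grows as $\delta$ decreases. Separation therefore helps exactly when the gap exceeds the spacing $n^{-1/d}$. It helps even for the nonsmooth $\ell_1$ and $\ell_\infty$ metrics, for which a fixed gap gives the rate $n^{-1/(d-1)}$ when $d\geq4$.

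**Corollary 10.** *Let $d\ge6$, and let $P$ and $Q$ have bounded densities and disjoint supports in the Euclidean cube. Then $\mathcal B_n\asymp\mathcal E_n\asymp n^{-2/(d-1)}$, with constants depending on $P$ and $Q$.*

*Proof.* Disjoint compact sets are a positive distance apart. Combine Theorem 9(a) with Proposition 8. ∎

A hard gap is not needed. As with margin conditions in classification, it is enough that little mass travels a short distance.

**Theorem 11.** *Let $k>2\alpha$. Fix $\delta\in(0,\delta_0]$ and $\gamma>0$ with $\frac{1+\gamma}{d+\gamma}\ne\frac\alpha k$. Consider the pairs that have an optimal coupling $\pi$ with $\pi(\rho<t)\le(t/\delta)^\gamma$ for all $t\in(0,\delta]$. Over these pairs,*
$$\sup\mathcal E_n\asymp n^{-\frac{1+\gamma}{d+\gamma}}+n^{-\frac{\alpha}{k}},$$
*with constants that also depend on $\delta$ and $\gamma$.*

The proof is in Appendix E. In the Euclidean case, the full rate $n^{-2/(d-1)}$ holds once $\gamma>(d+1)/(d-3)$.

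## 4 Applications to General Costs and Inference

The mixed Hessian of $|x-y|$ is $-(I-ee^\top)/|x-y|$, where $e$ is the unit vector along $y-x$. It has rank $d-1$. The next result shows that this rank accounts for the exponent.

**Theorem 12.** *Let $\mathcal X$ and $\mathcal Y$ be compact subsets of smooth manifolds. Let $c$ be $C^\infty$ on a neighbourhood of $\mathcal X\times\mathcal Y$, and suppose that $\nabla_x\nabla_yc$ has constant rank $r\ge1$ there. Over all $P$ on $\mathcal X$ and $Q$ on $\mathcal Y$,*
$$\sup\mathcal E_n\lesssim\Psi_{r,2}(n).$$
*If $r\ge5$ and both sets have nonempty interior, then $\sup\mathcal E_n\asymp n^{-2/r}$, and for large $n$ every estimator has worst-case expected error $\gtrsim(n\log n)^{-2/r}$. The constants depend on $c$, $\mathcal X$ and $\mathcal Y$.*

The earlier bounds have the smaller of the two dimensions in place of $r$. The difference can be large. A sum of Euclidean distances over $b$ disjoint blocks that partition the coordinates has rank $d-b$ wherever $x$ and $y$ differ in every block.

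The choice of metric on a data manifold also matters. On the sphere $S^d$, a chord is tangent at neither endpoint, so the chordal distance has rank $d$. For two disjoint closed caps and $d\ge6$, the worst-case rate is thus $n^{-2/d}$ with the ambient metric and $n^{-2/(d-1)}$ with the geodesic metric.

We finish with the limit distribution. Let $P$ and $Q$ have disjoint supports $\mathcal X$ and $\mathcal Y$ in the Euclidean cube, and fix $x_0\in\mathcal X$. Let $\mathcal F$ be the set of pairs $(\varphi,\psi)$ with $\varphi(x_0)=0$ and
$$\varphi(x)=\min_{y\in\mathcal Y}\{|x-y|-\psi(y)\},\qquad\psi(y)=\min_{x\in\mathcal X}\{|x-y|-\varphi(x)\}.\tag{2}$$
Let $\mathcal F^*\subset\mathcal F$ be the set of maximizers of $P\varphi+Q\psi$. Let $\mathbb G_P$ and $\mathbb G_Q$ be independent Brownian bridges for $P$ and $Q$.

**Theorem 13.** *If $d\le4$, then*
$$\sqrt n\,\big(W_1(P_n,Q_n)-W_1(P,Q)\big)\ \Rightarrow\ \max_{(\varphi,\psi)\in\mathcal F^*}\{\mathbb G_P\varphi+\mathbb G_Q\psi\}.$$
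*For every $d\ge5$, there is a pair with disjoint supports for which this convergence fails.*

The limit is Gaussian when $\mathcal F^*$ is a single pair. Both theorems are proved in Appendix D.

## References

- Arjovsky, M., Chintala, S., and Bottou, L. (2017). Wasserstein generative adversarial networks. *ICML*.
- Ball, K., Carlen, E., and Lieb, E. (1994). Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.* 115.
- Bianchini, S., and Cavalletti, F. (2013). The Monge problem for distance cost in geodesic spaces. *Comm. Math. Phys.* 318.
- Block, A., Jia, Z., Polyanskiy, Y., and Rakhlin, A. (2022). Intrinsic dimension estimation using Wasserstein distance. *JMLR* 23.
- Bronshtein, E. M. (1976). ε-entropy of convex sets and functions. *Siberian Math. J.* 17.
- Caffarelli, L., Feldman, M., and McCann, R. (2002). Constructing optimal maps for Monge's transport problem as a limit of strictly convex costs. *J. Amer. Math. Soc.* 15.
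- Chizat, L., Roussillon, P., Léger, F., Vialard, F.-X., and Peyré, G. (2020). Faster Wasserstein distance estimation with the Sinkhorn divergence. *NeurIPS*.
- del Barrio, E., and Loubes, J.-M. (2019). Central limit theorems for empirical transportation cost in general dimension. *Ann. Probab.* 47.
- Dudley, R. M. (1969). The speed of mean Glivenko–Cantelli convergence. *Ann. Math. Statist.* 40.
- Evans, L. C., and Gangbo, W. (1999). Differential equations methods for the Monge–Kantorovich mass transfer problem. *Mem. Amer. Math. Soc.* 137.
- Hundrieser, S., Klatt, M., Munk, A., and Staudt, T. (2024). A unifying approach to distributional limits for empirical optimal transport. *Bernoulli* 30.
- Hundrieser, S., Staudt, T., and Munk, A. (2024). Empirical optimal transport between different measures adapts to lower complexity. *Ann. Inst. H. Poincaré Probab. Statist.* 60.
- Kim, Y.-H., and McCann, R. (2010). Continuity, curvature, and the general covariance of optimal transportation. *J. Eur. Math. Soc.* 12.
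- Liang, T. (2019). On the minimax optimality of estimating the Wasserstein metric. arXiv:1908.10324.
- Manole, T., and Niles-Weed, J. (2024). Sharp convergence rates for empirical optimal transport with smooth costs. *Ann. Appl. Probab.* 34.
- McCann, R., Pass, B., and Warren, M. (2012). Rectifiability of optimal transportation plans. *Canad. J. Math.* 64.
- Niles-Weed, J., and Rigollet, P. (2022). Estimation of Wasserstein distances in the spiked transport model. *Bernoulli* 28.
- Shapiro, A. (1991). Asymptotic analysis of stochastic programs. *Ann. Oper. Res.* 30.
- van der Vaart, A., and Wellner, J. (1996). *Weak Convergence and Empirical Processes*. Springer.
- Weed, J., and Bach, F. (2019). Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. *Bernoulli* 25.
- Wu, Y., and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.* 47.

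## A Proofs from Section 2

*Proof of Proposition 2.* In the Riemannian case, take $\delta_0$ below a quarter of the injectivity radius.

(a) The first bound follows from finitely many bi-Lipschitz charts. A sphere of radius $t$ is contained in a Lipschitz image of the Euclidean sphere of radius $t$, with a uniform constant. The map is radial projection in the normed case and the exponential map in the Riemannian case. This gives the second bound.

(b) Let $h=\rho(p,p')$. The left side is at most $2h$, which suffices if $\alpha=1$ or $h\ge t/2$. Otherwise, move $x'$ and $y'$ along the segment until both are at distance $t$ from $p'$. By the triangle inequality, this does not decrease the left side.

For the $\ell_q$ norm with $1<q<\infty$,
$$\tfrac12\big(\|u+v\|^\alpha+\|u-v\|^\alpha\big)\le\|u\|^\alpha+C_q\|v\|^\alpha,\qquad C_q=\max(1,q-1).$$
This is Clarkson's inequality for $q\le2$ and 2-uniform smoothness for $q\ge2$; see Ball et al. (1994). Take $u=p'-x'$ and $v=p-p'$. Then
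$$\|u+v\|+\|u-v\|\le2(t^\alpha+C_qh^\alpha)^{1/\alpha}\le 2t+2C_qt^{1-\alpha}h^\alpha.$$
On a manifold, the function $\rho(x',\cdot)+\rho(\cdot,y')$ is smooth on the ball of radius $t/2$ about $p'$. Its Hessian there is $O(1/t)$, and it is minimal at $p'$. Taylor's formula along the geodesic from $p'$ to $p$ gives the bound.

(c) For $q\le2$, take $\Phi$ to be the identity. For $q>2$, take $\Phi(t,w)=o+te+Jw$, with $L$ small. Here $o$ is the centre of the cube, $e=d^{-1/q}(1,\dots,1)$, and $J$ is a Euclidean isometry onto the vectors with zero sum. If $q<\infty$, the inequality $\|v\|_q\ge d^{1/q-1/2}|v|$ gives
$$\|te+Jw\|_q^2\ge t^2+d^{2/q-1}|w|^2.$$
If $q=\infty$, then $Jw$ has a coordinate at least $\|Jw\|_\infty/d$ and a coordinate at most $-\|Jw\|_\infty/d$. Hence $\|te+Jw\|_\infty\ge|t|+\|Jw\|_\infty/d$.

On a manifold, take a box in geodesic polar coordinates away from the pole. By Gauss's lemma, the metric there is $dt^2+g_t$, with $g_t\ge\kappa|dw|^2$. Restrict to a smaller box such that minimizing geodesics between its points stay in the original one. Comparing lengths proves the claim. Finally, decrease $\delta_0$ so that $8\delta_0\le L$. ∎

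*Proof of Lemma 5.* Let $\mathcal Q_J$ be a Borel partition into at most $N(S,h_J)$ cells of diameter at most $h_J$, and mark a point in each cell. Given $\mathcal Q_{j+1}$, divide its marks into at most $N(S,h_j)$ groups of diameter at most $h_j$. Form $\mathcal Q_j$ by merging the cells in each group and keeping one of their marks. By induction, each cell of $\mathcal Q_j$ lies within $2h_j$ of its mark. Also $\mathcal Q_0=\{S\}$.

Match as many points as possible within the cells of $\mathcal Q_J$, then within those of $\mathcal Q_{J-1}$, and so on. Let $n_A$ and $n_A'$ count the two samples in a cell $A$. After level $j$, the number of unmatched points in each sample is $\frac12\sum_{A\in\mathcal Q_j}|n_A-n_A'|$. Its expectation is at most
$$\frac12\sum_{A\in\mathcal Q_j}\sqrt{2n\,\mathbb P(p_1\in A)}\le\sqrt{nN(S,h_j)}.$$
A pair matched at level $j-1$ costs at most $\omega(8h_j)$, and a pair matched at level $J$ costs at most $\omega(h_J)$. ∎

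## B Proofs of Propositions 7 and 8

*Proof of Proposition 7.* We use Lemma 5 with $h_0=\operatorname{diam}M$. Suppose first that $n\delta^d\le1$. The triangle inequality gives $\Delta(z,z')\le2\rho(x,x')$. Apply the lemma to the first coordinates, with $h_J\asymp n^{-1/d}$. Since $d\geq3$,
$$D_n(\pi)\lesssim h_J+n^{-1/2}\sum_{j\le J}h_j^{1-d/2}\lesssim n^{-1/d}.$$

Now let $m=n\delta^d>1$. Choose a $\delta/16$-net of $M$ with $O(\delta^{-d})$ points, and let $\Sigma$ be the union of the spheres of radius $\delta/8$ about them. By Proposition 2(a),
$$N(\Sigma,h)\lesssim\begin{cases}h^{-d}&\delta\le h\le h_0,\\ \delta^{-d}(\delta/h)^k&h\le\delta.\end{cases}\tag{3}$$

Consider a segment of length at least $\delta$. Its midpoint is within $\delta/16$ of some net point. After moving $\delta/4$ along the segment, we are at least $3\delta/16$ from that net point. The segment therefore meets $\Sigma$ at a point at least $\delta/4$ from both ends.

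For each pair $z$, select such a point $p(z)$. The admissible $(z,p)$ form a compact set, so the selection can be made Borel. Lemma 3 gives
$$\Delta(z,z')\lesssim\omega_\delta\big(\rho(p(z),p(z'))\big).$$

Apply Lemma 5 to the i.i.d. points $p(Z_i),p(Z_i')\in\Sigma$, with $h_J\asymp\delta m^{-1/k}$. The first term is $O(\delta m^{-\alpha/k})$. By (3), the scales $h_j\ge\delta$ contribute at most a constant times
$$n^{-1/2}\sum_{h_j\ge\delta}h_j^{1-d/2}\lesssim\delta m^{-1/2}.$$
The remaining scales contribute at most a constant times
$$\delta m^{-1/2}\sum_{h_J\le h_j<\delta}(h_j/\delta)^{\alpha-k/2}.$$
The last sum is $O(1)$ if $k<2\alpha$, $O(\log(em))$ if $k=2\alpha$, and $O(m^{1/2-\alpha/k})$ if $k>2\alpha$. In each case the total is $O(\delta\Psi_{k,\alpha}(m))$. ∎

*Proof of Proposition 8.* Extend the dual function $f$ to a 1-Lipschitz function on $\mathbb R^d$, so that $s(x,y)=|x-y|-f(y)+f(x)$. Let
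$$\Gamma=\{(x,e):x\in M,\ |e|=1,\ f(x+\delta e)=f(x)+\delta\}.$$
By separation, $P$-almost every $x$ lies in the projection of $\Gamma$. Call $x^-\ne x$ a *predecessor* of $x$ if $f(x)-f(x^-)=|x-x^-|$.

We first show that Lebesgue-almost every point of this projection has a predecessor. This is the classical fact that ray ends are negligible (Caffarelli et al., 2002). We give a short evolution argument of the kind used by Bianchini and Cavalletti (2013).

The exceptional set is Borel. If it is not null, it contains a compact set $A$ of positive volume. For $0<t\le\delta/2$, consider the compact sets
$$A_t=\{x+te:x\in A,\ (x,e)\in\Gamma\}.$$
Take $(x,e),(x',e')\in\Gamma$, and put $y=x+\delta e$ and $y'=x'+\delta e'$. The Lipschitz property gives $|x-y'|+|x'-y|\ge2\delta$. Hence $|x-y'|^2+|x'-y|^2\ge2\delta^2$, which rearranges to $\langle x-x',y-y'\rangle\ge0$. Since $x+te=(1-t/\delta)x+(t/\delta)y$, it follows that
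$$|(x+te)-(x'+te')|\ge|x-x'|/2.$$
Thus $A$ is a 2-Lipschitz image of $A_t$, and $\operatorname{vol}A_t\ge2^{-d}\operatorname{vol}A$.

The sets $A_t$ are also disjoint. Suppose that $x+te=x'+t'e'$ with $x,x'\in A$ and $t<t'$. Then
$$t'+\delta-t=f(y)-f(x')\le|t'e'+(\delta-t)e|.$$
This forces $e=e'$, which makes $x'$ a predecessor of $x$, contrary to the choice of $A$. A bounded region cannot contain infinitely many disjoint sets with volumes bounded below, so the exceptional set is null.

Since $P$ has a density, there is $\tau\in(0,1]$ such that, with $P$-probability at least $1/2$, the point $x$ has a predecessor $x-\tau e$ with $|e|=1$. Fix such an $x$. For $y\in M$, put $v=y-x$, and let $v_\perp$ be its component orthogonal to $e$. From $f(y)-f(x-\tau e)\le|v+\tau e|$ we get
$$s(x,y)\ge\tau+|v|-|v+\tau e|\ge\frac{\tau(|v|-\langle v,e\rangle)}{\tau+|v|}\gtrsim\tau|v_\perp|^2.$$
The tube $\{y:|v_\perp|\le h\}$ has $Q$-mass at most $Ch^k$. With $h=(2Cn)^{-1/k}$, it contains no point of the second sample with probability at least $1/2$. Writing $X_i$ and $Y_j$ for the sample points, we conclude that
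$$\mathcal B_n=\mathbb E\,T_s(P_n,Q_n)\ge\mathbb E\min_js(X_1,Y_j)\gtrsim\tau h^2.\qquad∎$$

## C Proof of Theorem 9

We state the two statistical lower bounds for a general cost, so that they also apply to Theorem 12.

**Lemma 14.** *Suppose that finitely many points satisfy*
$$c(x_i,y_j)=c_0+\varphi_i+\psi_j+s_{ij},\qquad s_{ii}=0,\qquad s_{ij}\ge\eta>0\quad(i\ne j).\tag{4}$$
*Let $P=\sum p_i\delta_{x_i}$ and $Q=\sum p_i\delta_{y_i}$. Then the diagonal coupling is optimal, and*
$$\mathcal B_n\ge\frac{\eta}{4n}\sum_{i:\,p_i\le1/2}\min\{np_i,\sqrt{np_i}\}.$$

*Proof.* Optimality follows from (4). The $x_i$ are distinct, as are the $y_i$, because the cross-differences $s_{ij}+s_{ji}$ are positive. Let $\zeta_i$ be the number of observations at $x_i$ minus the number at $y_i$. Every coupling of $P_n$ and $Q_n$ puts mass at least $\frac1{2n}\sum_i|\zeta_i|$ off the diagonal. By (1),
$$\mathcal B_n\ge\frac\eta{2n}\sum_i\mathbb E|\zeta_i|.$$
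If $p_i\le1/2$, then $v=\mathbb E\zeta_i^2=2np_i(1-p_i)\ge np_i$, and $\mathbb E\zeta_i^4\le v+3v^2$. Hölder's inequality gives $\mathbb E|\zeta_i|\ge v/\sqrt{1+3v}\ge\frac12\min(v,\sqrt v)$. ∎

Call a configuration satisfying (4) a *ladder of size $N$ and step $\eta$* if its indices form $N$ disjoint pairs $\{i,\bar i\}$ and $s_{i\bar i}=\min_{j\ne i}s_{ij}$ for every $i$. Its *height* $B$ is the maximum of all $|\varphi_i|$, $|\psi_i|$ and $s_{i\bar i}$. With uniform weights, Lemma 14 gives
$$\mathcal B_n\ge\frac\eta4\min\{1,\sqrt{N/n}\}.\tag{5}$$

The next lemma uses the moment-matching priors of Wu and Yang (2019). Reductions from transport costs to discrete functionals were used by Niles-Weed and Rigollet (2022). The pairing lets us compute the cost exactly.

**Lemma 15.** *Let $n$ exceed an absolute constant, and put $K=\lceil2\log_2n\rceil$. Suppose there is a ladder of size $N=500nK$, step $\eta$ and height $B\le n^{9/20}\eta$. Then every estimator of $T_c(P,Q)$ has expected error at least $\eta/40$ for some $P$ on $\{x_i\}$ and $Q$ on $\{y_i\}$.*

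*Proof.* **The priors.** Let $\Lambda=10K^2+1$. No polynomial $g$ of degree at most $K$ is uniformly within $1/8$ of $1/x$ on $[1,\Lambda]$. Otherwise $g(1)-g(2)\ge1/4$, while Markov's polynomial inequality gives $|g'|\le\frac{2K^2}{\Lambda-1}\cdot\frac98<\frac14$.

By the Hahn–Banach theorem, there are therefore probability measures $\nu_0,\nu_1$ on $[1,\Lambda]$ with the same first $K$ moments whose integrals of $1/x$ differ by at least $1/4$. For $b\in\{0,1\}$, let $\mu_b$ equal $x^{-1}\nu_b(dx)$ on $[1,\Lambda]$, with its remaining mass at $0$. The two laws $\mu_b$ have mean 1, second moment at most $\Lambda$, and the same first $K$ moments. Their masses at $0$ differ by at least $1/4$.

Under hypothesis $b$, draw $U_1,\dots,U_N$ independently from $\mu_b$. Write the $j$th pair of indices as $\{j,\bar j\}$. Put $S=\sum_j(1+U_j)\geq N$ and
$$P=\frac1S\sum_j\big(U_j\delta_{x_j}+\delta_{x_{\bar j}}\big),\qquad Q=\frac1S\sum_j\big(\delta_{y_j}+U_j\delta_{y_{\bar j}}\big).$$

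**The costs differ.** Any excess of $P(\{x_i\})$ over $Q(\{y_i\})$ must leave the diagonal, and so pays slack at least $s_{i\bar i}$. Transport within the pairs achieves this. Therefore
$$T_s(P,Q)=\frac1S\sum_j\big[s_{j\bar j}(U_j-1)_++s_{\bar jj}(1-U_j)_+\big].$$
On $\{0\}\cup[1,\Lambda]$, we have $(1-u)_+=\mathbf 1\{u=0\}$ and $(u-1)_+=u-1+\mathbf 1\{u=0\}$. Hence
$$T_c(P,Q)=c_0+\frac1S\sum_jH_j(U_j),$$
where $H_j(u)$ is an affine function plus $(s_{j\bar j}+s_{\bar jj})\mathbf 1\{u=0\}$, and $|H_j(u)|\le3B(1+u)$.

The means of $N^{-1}\sum_jH_j(U_j)$ under the two hypotheses differ by at least $\eta/2$, and its standard deviation is $O(B\sqrt{\Lambda/N})$. The ratio $S/N$ has mean 2 and standard deviation at most $\sqrt{\Lambda/N}$. Moreover, $B\sqrt{\Lambda/N}=o(\eta)$. By Chebyshev's inequality, there are numbers $\theta_0,\theta_1$ with $|\theta_0-\theta_1|\ge\eta/4$ such that, under hypothesis $b$,
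$$|T_c(P,Q)-\theta_b|\le\eta/16\quad\text{with probability }1-o(1).$$

**The observations are close.** Give the statistician independent Poisson counts with intensities $\lambda SP$ and $\lambda SQ$, where $\lambda=2n/N$. Both totals have mean at least $2n$. So, with probability $1-o(1)$, two i.i.d. samples of size $n$ can be extracted from the counts.

For pair $j$, the sum of the counts at $x_j$ and $y_{\bar j}$ is sufficient. It is Poisson with mean $2\lambda U_j\le a$, where $a=2\lambda\Lambda\le K/(4e)$. Expand each Poisson probability $e^{-v}v^l/l!$ in powers of $v$. Powers up to $K$ have the same expectation under the two priors. The total variation distance between the two mixtures is thus at most
$$\frac12\sum_{i+l>K}\frac{a^{i+l}}{i!\,l!}=\frac12\sum_{m>K}\frac{(2a)^m}{m!}\le2^{-K}.$$
Over all pairs, it is at most $N2^{-K}=o(1)$.

Suppose that an estimator has worst-case expected error $\varepsilon$. Choosing the nearer of $\theta_0$ and $\theta_1$ gives a test whose two error probabilities sum to at most $32\varepsilon/\eta+o(1)$. This sum must be at least $1-o(1)$, so $\varepsilon\ge\eta/40$ for large $n$. ∎

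**Lemma 16.** *Let $c=\rho$, $0<\delta\le\delta_0$ and $N\ge1$. There is a ladder of size $N$ in $\Phi([0,L/2]\times[0,L]^k)$ with $c_0=\delta$, $\varphi_i=\psi_i=0$, $\eta\le\delta$, and*
$$B\asymp\eta\asymp\delta\min\{1,(N\delta^d)^{-\alpha/k}\}.$$

*Proof.* Fix $h\le\delta$ and a small constant $\theta\le1/2$. Take each level $t\in4\delta\mathbb Z\cap[0,L/2-\delta]$ and each grid point $w\in h\mathbb Z^k\cap[0,L-h]^k$, and form the pair of indices $(t,w)$ and $(t,w+\theta he_1)$. To an index $i=(t,v)$, assign
$$x_i=\Phi(t,v),\qquad y_i=\Phi(t+\delta,v).$$
There are at least $c_1\delta^{-1}h^{-k}$ pairs, for a constant $c_1>0$. Choose $h=\delta\min\{1,(c_1/(N\delta^d))^{1/k}\}$ and keep $N$ of them.

Let $s_{ij}=\rho(x_i,y_j)-\delta$ and $g=\delta(h/\delta)^\alpha$. By Proposition 2(c):

- indices at different levels have $s_{ij}\ge2\delta$;
- indices in different pairs at the same level have $s_{ij}\gtrsim g$;
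- partners have $s_{i\bar i}\gtrsim\theta^\alpha g$.

Lemma 3, applied at the midpoints, gives $s_{i\bar i}+s_{\bar ii}\lesssim\theta^\alpha g$. None of these constants depends on $\theta$. For small enough $\theta$, each index therefore has its partner as a cheapest alternative. ∎

*Proof of Theorem 9.* Part (a) follows from Lemma 4 and Proposition 7, because $n^{-1/2}\le R(n,\delta)$.

The ladders of Lemma 16 have $\rho(x_i,y_j)\ge\delta$ for all $i,j$, so they are admissible in parts (b) and (c).

For (b), suppose that $m=n\delta^d>1$. Inequality (5) gives $\mathcal B_n\gtrsim\delta m^{-\alpha/k}$ with $N=n$, and $\mathcal B_n\gtrsim\delta m^{-1/2}$ with $N=\lceil\delta^{-d}\rceil$. If $m\le1$, use the larger gap $\min(\delta_0,n^{-1/d})$ and $N=n$. This gives $\mathcal B_n\gtrsim n^{-1/d}$.

In (c), the second term follows from Lemmas 15 and 16. For the first, let $P$ be the point mass at $\Phi(0,0)$, and let $Q$ be supported on $\Phi(L/2,0)$ and $\Phi(L,0)$. Estimating $W_1$ is then equivalent to estimating a Bernoulli parameter, for which the minimax error is of order $n^{-1/2}$. ∎

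## D Proofs from Section 4

The following lemma takes the place of Lemma 3.

**Lemma 17.** *Under the assumptions of Theorem 12, every point of $\mathcal X\times\mathcal Y$ has a neighbourhood $V$ and a bounded smooth map $u:V\to\mathbb R^r$ such that*
$$\Delta(z,z')\le\tfrac12|u(z)-u(z')|^2\qquad\text{for all }z,z'\in V.$$

*Proof.* Choose coordinates on each factor, centred at the given point, in which $H=\nabla_x\nabla_yc$ satisfies
$$H(0)=\begin{pmatrix}-I_r&0\\0&0\end{pmatrix}.$$
The two-form $\beta=\sum H_{ij}\,dx_i\wedge dy_j$ equals $d(\sum_j\partial_{y_j}c\,dy_j)$, so it is closed. Its kernel is $\ker H^\top\oplus\ker H$, which has constant codimension $2r$. By Cartan's formula, the kernel of a closed two-form of constant rank is involutive. Frobenius's theorem then gives a local submersion $\xi=(a,b)$ into $\mathbb R^r\times\mathbb R^r$ whose level sets are tangent to this kernel. After a linear change of $\xi$, we have $a=x_{\le r}+O(|z|^2)$ and $b=y_{\le r}+O(|z|^2)$.

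Let $t_1=x_{>r}$ and $t_2=y_{>r}$. Then $(\xi,t_1,t_2)$ is a coordinate system, and we work in a small box in these coordinates. Each derivative $\partial_{t_2}x$ lies in $\ker H^\top$, and its coordinates beyond the $r$th vanish. The leading $r\times r$ block of $H$ is invertible, so $\partial_{t_2}x=0$. Likewise $\partial_{t_1}y=0$. Thus
$$x=x(\xi,t_1),\qquad y=y(\xi,t_2),\qquad H^\top\partial_{t_1}x=0,\qquad H\,\partial_{t_2}y=0.$$
Each level set of $\xi$ is therefore a product. On it, $\nabla_xc$ does not depend on $t_2$, and $\nabla_yc$ does not depend on $t_1$.

Consequently, if $\xi(z)=\xi(z')$, then
$$\nabla_z\Delta(z,z')=\big(\nabla_xc(x,y')-\nabla_xc(x,y),\ \nabla_yc(x',y)-\nabla_yc(x,y)\big)=0.$$
The level sets are connected and $\Delta(z',z')=0$, so $\Delta(z,z')=0$ as well.

At the origin, $\Delta(z,0)=\langle a,b\rangle+O(|z|^3)$. Now expand $\Delta(z,z')$ in $\xi$ about $\xi'=\xi(z')$, holding $t_1$, $t_2$ and $z'$ fixed. The constant and linear terms vanish. By continuity of the second derivatives, on a small enough box,
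$$\Delta(z,z')\le\langle a-a',b-b'\rangle+\tfrac12|\xi-\xi'|^2=\tfrac12|(a+b)-(a'+b')|^2.$$
Take $u=a+b$. ∎

*Proof of Theorem 12.* Partition $\mathcal X\times\mathcal Y$ into finitely many Borel sets, each inside a neighbourhood from Lemma 17. Translate the corresponding maps so that their ranges are at least 1 apart. Since $\Delta$ is bounded, this gives one bounded Borel map $u$ into $\mathbb R^r$ with $\Delta(z,z')\lesssim|u(z)-u(z')|^2$ everywhere. Lemma 5, with $\omega(h)=h^2$ and $h_J\asymp n^{-1/r}$, gives $D_n(\pi)\lesssim\Psi_{r,2}(n)$ for all $\pi$. Lemma 4 proves the upper bound.

For the lower bounds, use the initial coordinates of Lemma 17 at an interior point, and set $x_{>r}=y_{>r}=0$. This gives a cost $c(w,v)$ near the origin of $\mathbb R^r\times\mathbb R^r$ with $\nabla_w\nabla_vc(0,0)=-I$. Let $\varphi$ be a quadratic function with
$$\nabla\varphi(0)=\nabla_wc(0,0),\qquad\nabla^2\varphi=\nabla_w^2c(0,0)-I.$$
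For small $v$, the function $w\mapsto c(w,v)-\varphi(w)$ has Hessian between $I/2$ and $2I$ on a fixed small ball. By the implicit function theorem, its minimizer $F(v)$ is smooth, with $F(0)=0$ and $DF(0)=I$. Let $\psi(v)$ be the minimum value. Then, for small $v$ and $v'$,
$$c(F(v),v')-\varphi(F(v))-\psi(v')\asymp|F(v)-F(v')|^2\asymp|v-v'|^2.$$

Take $N$ grid points of spacing $h\asymp N^{-1/r}$, and give each a partner at distance $\theta h$, where $\theta$ is a small constant. The points $x_i=F(v_i)$ and $y_i=v_i$ form a ladder with $\eta\asymp N^{-2/r}$ and $B\lesssim1$. Inequality (5), with $N=n$, gives the lower bound for the plug-in estimate. Since $2/r<9/20$, Lemma 15 applies for large $n$ and gives the bound for all estimators. ∎

*Proof of Theorem 13.* Let $\delta=\operatorname{dist}(\mathcal X,\mathcal Y)$. Tile $\mathbb R^d$ by closed cubes of diameter $\delta/2$, and let $\Sigma$ be the union of the faces of those cubes that meet $\mathcal X$. Then $\Sigma$ is at least $\delta/2$ from $\mathcal Y$, and every segment from $\mathcal X$ to $\mathcal Y$ meets it.

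For $(\varphi,\psi)\in\mathcal F$, extend $\varphi$ to $\mathbb R^d$ by the first formula in (2). Then
$$\varphi(x)=\min_{p\in\Sigma}\{|x-p|+\varphi(p)\}\qquad(x\in\mathcal X).$$
The inequality "$\le$" holds because $\varphi$ is 1-Lipschitz. For "$\geq$", take $p$ on the segment from $x$ to a minimizer $y$ in (2). It follows that two such functions are at least as close uniformly on $\mathcal X$ as they are on $\Sigma$.

On each face, $p\mapsto|p|^2/\delta-\varphi(p)$ is convex, and it is bounded and Lipschitz uniformly over $\mathcal F$. Bronshtein (1976) showed that uniformly bounded, uniformly Lipschitz convex functions on a $k$-cube have sup-norm entropy $O(\varepsilon^{-k/2})$. The same bound therefore holds for the functions $\varphi$ on $\mathcal X$ and, by symmetry, for the functions $\psi$ on $\mathcal Y$.

For $k\le3$, the square root of this entropy is integrable at zero. Both classes are then Donsker, by the bracketing central limit theorem (van der Vaart and Wellner, 1996, Section 2.5). The set $\mathcal F$ is compact in the uniform norm, so the process $\sqrt n[(P_n-P)\varphi+(Q_n-Q)\psi]$ converges weakly in $C(\mathcal F)$.

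By duality, $W_1(P_n,Q_n)=\max_{\mathcal F}(P_n\varphi+Q_n\psi)$, and the same holds for $P$ and $Q$. The maximum functional on $C(\mathcal F)$ is Hadamard directionally differentiable. Its derivative in a direction $g$ is the maximum of $g$ over the set of maximizers. The directional delta method (Shapiro, 1991) gives the stated limit.

For $d\ge5$, let $P$ and $Q$ be uniform on $\{0\}\times[0,1]^k$ and $\{1\}\times[0,1]^k$. Then $W_1(P,Q)=1$. As functions of the last $k$ coordinates, optimal pairs satisfy
$$\varphi(w)+\psi(w)=1,\qquad\varphi(w)+\psi(w')\le1+|w-w'|^2/2.$$
Thus $|\varphi(w)-\varphi(w')|\le|w-w'|^2/2$. So $\varphi$ and $\psi$ are constant, and the proposed limit is 0.

Now condition on the second sample, and project onto the last $k$ coordinates. For a small constant $c_1$, each point of the first sample independently has probability at least $1/2$ of lying farther than $c_1n^{-1/k}$ from the whole second sample. With probability tending to one, at least a third of the points do so. On that event,
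$$W_1(P_n,Q_n)-1\gtrsim n^{-2/k}\ge n^{-1/2},$$
so the rescaled error does not converge to 0. ∎

## E Proof of Theorem 11

We may assume that $\ell=n^{-1/(d+\gamma)}\le\delta$. For the finitely many other $n$, the claim follows from Theorem 9(b) and the boundedness of $M$.

**Upper bound.** Let $\ell_j=2^{-j}\delta$, and choose $J$ with $\ell_J\asymp\ell$. Divide the pairs $(x,y)$ into the classes
$$E_0=\{\rho\ge\delta\},\qquad E_j=\{\ell_j\le\rho<2\ell_j\}\ \ (1\le j\le J),\qquad E_*=\{\rho<\ell_J\}.$$
Then $\pi(E_j)\lesssim\ell_j^\gamma$ and $\pi(E_*)\lesssim\ell^\gamma$.

To bound $D_n(\pi)$, condition on the classes of all the $Z_i$ and $Z_i'$. Let $n_j$ be the smaller of the two counts in class $j$, and match the first $n_j$ members of each sample in that class optimally. Since $k>2\alpha$ and $\alpha/k>1/d$, we have $R(m,t)\le t(mt^d)^{-\alpha/k}$ for all $m\geq1$ and $t>0$. By Proposition 7 and Jensen's inequality, class $E_j$ contributes at most a constant times
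$$\frac1n\,\ell_j^{1-d\alpha/k}\,\mathbb E\,n_j^{1-\alpha/k}\lesssim n^{-\alpha/k}\,\ell_j^{\,1+\gamma-(d+\gamma)\alpha/k}.$$
The exponent of $\ell_j$ is nonzero by assumption. The sum over $j$ is therefore dominated by its two end terms, which are of orders $n^{-\alpha/k}$ and $\ell^{1+\gamma}$. Proposition 7 with gap zero bounds the contribution of $E_*$ by a constant times $n^{-1}(n\ell^\gamma)^{1-1/d}=\ell^{1+\gamma}$.

The expected fraction left unmatched is at most the sum of $\sqrt{\pi(E)/n}$ over the classes $E$, which is $O(n^{-1/2})$. Match these points arbitrarily, at bounded cost. Lemma 4 completes the upper bound.

**Lower bound.** The class contains every $\delta$-separated pair, so Theorem 9(b) gives the term $n^{-\alpha/k}$.

For the other term, take the ladder of Lemma 16 with gap $\ell$ and size $N=\lceil\ell^{-d}\rceil$. Its step is $\eta\asymp\ell$. Spread mass $(\ell/\delta)^\gamma$ uniformly over its indices. Put the remaining mass on one further index, with $x_*=\Phi(L-\delta,0)$ and $y_*=\Phi(L,0)$.

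These two points are at least $3\delta$ from the ladder. Hence (4) holds with $c_0=0$, $\varphi=0$, $\psi_j=\ell$ on the ladder, and $\psi_*=\delta$. The diagonal coupling is therefore optimal, and it satisfies the margin condition. Each ladder index has $np_i\asymp n\ell^{d+\gamma}=1$, so Lemma 14 gives
$$\mathcal B_n\gtrsim\ell N/n\asymp\ell^{1+\gamma}=n^{-\frac{1+\gamma}{d+\gamma}}.\qquad∎$$
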